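\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sequential Change Detection on Countable Alphabets: A Cube Law for Competing with Every Symmetric Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study change detection between two unknown memoryless sources on a countable alphabet, given a training sequence that may miss most symbols. We construct one randomized test and compare it with every test that ignores the names of the symbols. The competitor may be designed for the true pair of sources, but both tests must keep the false alarm rate at most $1/\gamma$ for every source. Suppose that the competitor uses $n_0$ training symbols and detects within $d$ steps, where $n=n_0+d\le\sqrt\gamma$. With $Rn_0$ training symbols, our test detects within $Rd$ steps with at least the same probability, less a vanishing term. Here $R=1+o(1)$ if $n\le(\log\gamma)^{3-\varepsilon}$. For $n\ge(\log\gamma)^3$, $R$ is $n^{1/6}/\sqrt{\log\gamma}$ times a power of $\log n$, and on large alphabets this delay factor is optimal up to that power. As a consequence, the exponent of competitive closeness testing at constant error, known to lie between $7/6$ and $3/2$, equals $7/6$.
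\end{abstract}

\section{Introduction}
When the distributions $\mu_0$ and $\mu_1$ before and after a change are known, the CUSUM test of Page \cite{page} has the asymptotically smallest delay, $\log\gamma/D(\mu_1\|\mu_0)$ \cite{lorden}. Jacob and Bansal \cite{jb} showed that a universal code can stand in for $\mu_1$. Malik and Bansal \cite{mb} then replaced $\mu_0$ by the empirical distribution of $n_0$ training symbols, and their test was carried over to Markov sources in \cite{gsb}. Nonparametric models with both laws unknown are treated in \cite{sr,br}.

The analysis in \cite{mb} fixes a finite alphabet and assumes that every possible symbol occurs in the training sequence. For words, addresses or log messages this fails, and the benchmark $\log\gamma/D$ fails with it. Uniform distributions on two huge disjoint sets have infinite divergence, yet a test that attaches no meaning to the symbols learns nothing until one of them repeats. We therefore ask whether one test can be as quick, on every pair $(\mu_0,\mu_1)$, as the best \emph{symmetric} test designed for that pair, when both must control false alarms for all memoryless sources.

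In this paper we answer this question up to logarithmic factors. The answer depends on $\gamma$ and on the amount of data $n=n_0+d\le\sqrt\gamma$ used by the competitor.
\begin{itemize}
\item If $n\le(\log\gamma)^3/(\log\log\gamma)^{31}$, one test matches the detection probability of every competitor, up to $o(1)$, with $1+o(1)$ times its training and delay. This holds uniformly over alphabets and pairs of sources (Corollary~\ref{cor:cube}).
\item For larger $n$, the factor $n^{1/6}(\log n)^{O(1)}/\sqrt{\log\gamma}$ in training and delay suffices (Theorem~\ref{th:main}).
\item If $n_0\ge(\log\gamma)^3$ and the alphabet is large, every test loses a factor of order $n_0^{1/6}/\sqrt{\log\gamma}$ in delay on some pair, however much training it has (Theorem~\ref{th:lower}).
\end{itemize}
The closest earlier results concern two samples of equal length $n$. Acharya et al.\ \cite{ach12} showed that $\tilde O(n^{3/2})$ samples suffice to match every symmetric test on $n$ samples, and that $\tilde\Omega(n^{7/6})$ are needed. To our knowledge this gap has remained open. Corollary~\ref{cor:close} closes it.

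The main idea is to round the symbol counts at random onto a sparse lattice. This leaves about $n^{1/3}$ groups of symbols, from which the data of any symmetric competitor can still be simulated almost exactly.

\section{Preliminaries}
The alphabet $\mathcal X$ is finite or countable. Logarithms are natural, and $C$ denotes absolute constants that may differ between occurrences. A test receives training symbols $x_1^{n_0}$ from $\mu_0$ and then monitors $y_1,y_2,\ldots$. All symbols are independent. Under $\PP_\nu$, the symbols $y_1^\nu$ come from $\mu_0$ and the later ones from $\mu_1$. Under $\PP_\infty$ there is no change.

A randomized stopping time $T$ is \emph{symmetric} if the conditional probability of $\{T\le t\}$ given the data is unchanged when one permutation of $\mathcal X$ is applied to all the data. Symmetric two-sample tests are defined in the same way. Let $\mathcal S_\gamma(n_0)$ be the class of symmetric stopping times with $n_0$ training symbols such that
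\begin{equation}\label{eq:fa}
\PP_\infty(T\le t)\le t/\gamma\quad\text{for all $t$ and all $\mu_0$.}
\end{equation}
This implies $\E_\infty T\ge\gamma/2$. As in \cite{hv}, we measure speed by the probability of detection within a given delay.

On a finite alphabet, any test becomes symmetric if the data are first renamed by a random permutation. Our results thus also apply to arbitrary tests satisfying \eqref{eq:fa}, judged on their worst renaming of $(\mu_0,\mu_1)$.

We write $\B^k_u$ for the binomial law with $k$ trials and success probability $u$, and $D(u\|\rho)$ for $D(\B^1_u\|\B^1_\rho)$. Let $g(x,y)=x\log(x/y)-x+y$, so that $D(P\|Q)=\sum_z g(P(z),Q(z))$. The function $g$ is convex and homogeneous, and
\begin{gather}
(\sqrt x-\sqrt y)^2\le g(x,y)\le (x-y)^2/y,\label{eq:g1}\\
g(x,y)\le C\big(1+\log^+\tfrac xy\big)(\sqrt x-\sqrt y)^2,\label{eq:g2}\\
x\log^2\tfrac xy\le\big(2+\log^+\tfrac xy\big)\,g(x,y).\label{eq:g3}
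\end{gather}
With $\Hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\E_Pf-\E_Qf)^2\le2\Hel^2(P,Q)(\E_Pf^2+\E_Qf^2).
\end{equation}
For a sum $W$ of independent Bernoulli variables, the Chernoff bound and \eqref{eq:g1} give
\begin{equation}\label{eq:ch}
\PP\big(|\sqrt W-\sqrt{\E W}|>u\big)\le2e^{-u^2}.
\end{equation}

\subsection{Previous Work}
\textbf{Page's CUSUM Test}: Test 1 stops at the first $t$ with
\[
\max_{k\le t}\big(\log\mu_1(y_k^t)-\log\mu_0(y_k^t)\big)\ge\log\gamma .
\]

\textbf{Empirical CUSUM Test}: Test 2, from \cite{mb}, uses a universal code length for $-\log\mu_1$ and the empirical distribution for $\mu_0$, and subtracts a linear drift. Its false alarm bound depends on the smallest probability of $\mu_0$.

\textbf{Competitive Tests}: The comparison with symmetric tests comes from \cite{ach11,ach12}. The closeness test of \cite{ach11} is nearly optimal when the best error probability is below $\exp(-Cn^{2/3})$, which corresponds to $n=O((\log\gamma)^{3/2})$. The scale $n^{1/3}$ is familiar from the compression of patterns \cite{ach13}. When the null distribution is known to be uniform, a polylogarithmic overhead is possible \cite{bcw}. That work also uses mixtures of count distributions.

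\section{Modified CUSUM Test}
We first build a \emph{window test} $\Psi_{n_0,d,b}$ for two samples. It is meant to compete with tests of level $e^{-b}$ on samples of sizes $n_0,d\ge1$. Put
\[
n=n_0+d,\quad L=\log n,\quad N=L^{10}n^{1/3},\quad \tau=\sqrt{b/N},
\]
and assume $b\ge L$. There are two cases.

\emph{Case I}, $b\ge N$: let $\beta=1+L^{-1/2}$ and $\theta=1-L^{-1/2}$.

\emph{Case II}, $b<N$: let $\beta=L$ and $\theta=\tau L^{-17}$.

The window test receives $\lfloor Rn_0\rfloor$ symbols from $\mu_0$ and $\lfloor Rd\rfloor$ from $\mu_1$, where
\begin{equation}\label{eq:R}
R=R(n,b)=\begin{cases}1+4L^{-1/2}&\text{in Case I,}\\ L^{24}n^{1/6}b^{-1/2}&\text{in Case II.}\end{cases}
\end{equation}
Throughout, $n$ exceeds a large absolute constant, so that in particular $R\ge\beta^2/\theta$. For smaller $n$ the window test never rejects, and the bounds below with error $C/L$ are trivial.

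\subsection{Grouping of Symbols}
Draw independent Poisson numbers with means $\beta n_0/\theta$ and $\beta d/\theta$, and read that many symbols from the two samples. The test accepts if a sample is too short. Until Theorem~\ref{th:two} we treat the samples as unlimited, which can only increase the probability of rejection.

Let $B_a$ be the total number of occurrences of $a$. The test also accepts unless
\begin{equation}\label{eq:tot}
\textstyle\sum_aB_a\le2\beta n/\theta.
\end{equation}
The right side is at most $n^2$.

Give an occurrence the \emph{mark} 1 if it belongs to the sample with the smaller mean size (the second in case of a tie), and 0 otherwise. Given all the $B_a$, the marks of each $a$, taken in random order, are i.i.d.\ Bernoulli with some parameter $\rho_a$, independently over $a$. If $\mu_0=\mu_1$, then every $\rho_a$ equals
\[
\rho=\min(n_0,d)/n\in[1/n,1/2].
\]

Put $s=\theta(1-\theta)$, $\theta_2=(1+\theta)/2$ and $\theta_1=\theta/\theta_2$. Each symbol with $B=B_a\ge1$ now receives a label, a number $k\le B$, and a \emph{shadow count} $m_a\le k$. The shadow count is used only in the analysis. Let $\underline B$ be the largest power of two not exceeding $B$.
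\begin{itemize}
\item If $s\underline B<L^2$, the label is $B$. Set $k=B$ and draw $m_a\sim\B^B_\theta$.
\item Otherwise let $h=\lfloor\sqrt{s\underline B}/L\rfloor$, and draw $U\sim\B^B_{\theta_1}$ conditioned on
\[
\mathcal E=\{h\text{ divides }U,\ \ U\le\theta_1B+sB/4\}.
\]
The label is $(\underline B,U)$. Set $k=\max(\underline B,U)$ and draw $m_a\sim\B^U_{\theta_2}$.
\end{itemize}
A \emph{cell} $c$ is the set of all symbols with a given label. It has $K_c\ge1$ symbols, which share one value $k=k_c$ and one law for the shadow count. The test keeps $k_c$ randomly chosen marks of each $a\in c$, and $Y_a$ denotes their sum. Let $\mathcal G$ consist of all the $B_a$ and all the labels. Given $\mathcal G$, the $Y_a\sim\B^{k_c}_{\rho_a}$ are independent.

\begin{lemma}\label{lem:cells}
Suppose that \eqref{eq:tot} holds.
\begin{enumerate}
\item[(a)] There are at most $N/L^7$ cells, and $\sum_c1/k_c\le9L$.
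\item[(b)] For $a\in c$ we have $\E[m_a\mid\mathcal G]\le\kappa k_c$, where $\kappa=\min(\theta_2,3\theta)$.
\item[(c)] Given only the $B_a$, the joint law of the $m_a$ is pointwise at most $(1+n^{-2})\prod_a\B^{B_a}_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are at most $2L^2/s\le2L^2n^{1/3}$ labels of the first kind. There are at most $3L$ values of $\underline B$. Fix one that gives labels of the second kind, and put $x=\theta\underline B$. Since $U\le5x$ and $1-\theta\ge L^{-1/2}$, the number of possible $U$ is at most $1+5x/h\le CL^{5/4}\sqrt x$. By \eqref{eq:tot}, at most $2Ln/x$ symbols have this $\underline B$. The smaller of these two bounds is at most $CL^{7/6}n^{1/3}$. Hence there are at most $L^3n^{1/3}$ cells.

Labels of the first kind contribute at most $1+2L$ to $\sum1/k_c$. Among the others, each $\underline B$ contributes at most 2, because $U<2\underline B$.

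(b) This is clear for the first kind. For the second, $\theta_2U\le\theta_2k$ and $\theta_2U\le\frac54\theta B\le3\theta k$.

(c) A binomial variable $W$ with variance $\sigma^2$ satisfies $|\E e^{iuW}|\le e^{-\sigma^2(1-\cos u)}$. Fourier inversion modulo $h$ therefore gives, for every $j$,
\begin{equation}\label{eq:mod}
|h\,\PP(W\equiv j\bmod h)-1|\le he^{-8\sigma^2/h^2}.
\end{equation}
The right side is at most $n^{-6}$ when $\sigma^2\ge sB/16$.

Consider $(U,m_a)$ before conditioning on $\mathcal E$. Then $m_a\sim\B^B_\theta$, and $\Var U\in[sB/2,2sB]$. By Bernstein's inequality, the upper bound in $\mathcal E$ fails with probability at most $e^{-L^2/C}$. So \eqref{eq:mod} gives $\PP(\mathcal E)\ge(1-n^{-5})/h$.

Given $m_a=m$, the variable $U-m$ has law $\B^{B-m}_{\theta/(1+\theta)}$. If $m>\theta_1B+sB/4$, then $\mathcal E$ is impossible. Otherwise $B-m\ge(1-\theta)B/4$, and this law has variance at least $sB/16$. In both cases $\PP(\mathcal E\mid m_a=m)\le(1+n^{-5})/h$. By Bayes' rule,
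\[
\PP(m_a=m\mid\mathcal E)\le(1+3n^{-5})\B^B_\theta(m).
\]
Now multiply over at most $n^2$ symbols.
\end{proof}

\subsection{Test 3}
The first statistic uses a universal code for the marks in each cell, with coding distribution
\[
Q_c=\sum_{J\ge1}2^{-J}\int\prod_{a\in c}\Big(\sum_{j=1}^Jw_j\B^{k_c}_{u_j}(Y_a)\Big)\,dw\,du .
\]
Here $dw$ and $du$ are the uniform probability measures on the simplex and on $[0,1]^J$. Define
\[
\Phi_1=\sum_c\log\Big(1-\frac1n+\frac1n\cdot\frac{Q_c}{\prod_{a\in c}\B^{k_c}_\rho(Y_a)}\Big).
\]

The second statistic collects deviations that are too small to pay for their description. Let $\xi_i$ range over the kept marks of cell $c$. Put $W_c=\sum_i\xi_i$, $V_c=K_ck_c\rho$, and
\[
Z_c=\begin{cases}V_c^{-1}\sum_{i\ne j}(\xi_i-\rho)(\xi_j-\rho)&\text{if }V_c\ge\tau,\\ W_c-V_c&\text{if }V_c<\tau.\end{cases}
\]
With $\Gamma=L^{13}/\tau$, define $\Phi_2=\sum_c\min(Z_c/\Gamma,1)$.

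The window test rejects if $\Phi_1\ge b+5L$. In Case II it also rejects if $\Phi_2\ge7b$.

Test 3: Suppose that $n_1$ training symbols are available. At time $t$, consider all $i,j\ge1$ with $i+j\le\sqrt\gamma$, and put $b=\log(\gamma/(i+j))$ and $R=R(i+j,b)$. Whenever there are enough data, apply $\Psi_{i,j,b}$, with fresh randomness, to the first $\lfloor Ri\rfloor$ training symbols and the last $\lfloor Rj\rfloor$ monitored symbols. Stop at the first rejection.

We denote this stopping time by $M(\gamma)$. Its only inputs are $\gamma$ and the data.

\subsection{Behaviour Under Pre-Change Distribution}
\begin{lemma}\label{lem:fa}
If $\mu_0=\mu_1$, the window test rejects with probability at most $e^{-b}n^{-4}$. Consequently $M(\gamma)\in\mathcal S_\gamma(n_1)$.
\end{lemma}
\begin{proof}
Condition on $\mathcal G$. The cells are independent and $\E e^{\Phi_1}=1$, so $\Phi_1$ causes rejection with probability at most $e^{-b}n^{-5}$.

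In Case II, $\E Z_c=0$ and $\E Z_c^2\le2$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\E e^{\Phi_2}\le e^{2N/\Gamma^2}\le e^b$. So $\Phi_2$ causes rejection with probability at most $e^{-6b}\le e^{-b}n^{-5}$.

At any one time, Test 3 therefore raises a false alarm with probability at most $\gamma^{-1}\sum_{i,j\ge1}(i+j)^{-3}\le1/\gamma$. It is symmetric by construction.
\end{proof}

\subsection{Behaviour Under Post-Change Distribution}
From here through Lemma~\ref{lem:comp}, all probabilities are conditional on a fixed $\mathcal G$ satisfying \eqref{eq:tot}. We omit the subscript $c$ when the cell is clear. By \eqref{eq:g1}, \eqref{eq:g2} and $1/n\le\rho\le1/2$,
\begin{equation}\label{eq:kl}
(\sqrt u-\sqrt\rho)^2\le D(u\|\rho)\le CL(\sqrt u-\sqrt\rho)^2 .
\end{equation}

Write $\rho=\sin^2\omega$ and $\rho_a=\sin^2\omega_a$, with angles in $[0,\pi/2]$. Call $a$ \emph{weak} if $|\omega_a-\omega|\le L/\sqrt k$, and \emph{strong} otherwise. A weak symbol has $|\sqrt{k\rho_a}-\sqrt{k\rho}|\le L$. A strong symbol has $kD(\rho_a\|\rho)\ge L^2$, since
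\[
D(\rho_a\|\rho)\ge-2\log\cos(\omega_a-\omega)\ge(\omega_a-\omega)^2.
\]
Call a cell \emph{dense} if $k\rho>100L^2$, and \emph{sparse} otherwise. Weak symbols satisfy $0.81\le\rho_a/\rho\le1.21$ in a dense cell and $k\rho_a\le121L^2$ in a sparse cell.

Let $\bar\B^m_c$ be the average of $\B^m_{\rho_a}$ over the weak $a\in c$. Let $I_c$ be $D(\bar\B_c^{k}\|\B^{k}_\rho)$ times the number of these symbols, with $I_c=0$ if there are none. For a set $\mathcal C$ of cells, put
\[
S=\sum_{a\text{ strong}}kD(\rho_a\|\rho),\qquad I(\mathcal C)=S+\sum_{c\in\mathcal C}I_c .
\]
We write $I$ when $\mathcal C$ contains all cells.

\begin{lemma}\label{lem:conc}
Let the $m_a$ be the shadow counts, or else let $m_a=k$ for all $a$. Let $Y_a'$ be the sum of the first $m_a$ kept marks of $a$, and put
\[
\Lambda=\sum_{a\text{ strong}}\log\frac{\B^{m_a}_{\rho_a}}{\B^{m_a}_\rho}(Y'_a)+\sum_{c\in\mathcal C}\sum_{\substack{a\in c\\ \text{weak}}}\log\frac{\bar\B^{m_a}_c}{\B^{m_a}_\rho}(Y'_a).
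\]
Then $|\Lambda-\E\Lambda|\le\E\Lambda/L+CL^5$ with probability at least $1-1/L$.
\end{lemma}
\begin{proof}
The terms are independent. As $m_a$ is binomial or constant, the term of a strong symbol is a sum of independent one-mark log ratios, each present with a fixed probability. These log ratios are at most $L$. By \eqref{eq:g3}, the variance of the term is at most $2+L$ times its mean.

For a weak symbol, the log ratio at $(m,y)$ is at most $mD(y/m\|\rho)\le n^2L$. By \eqref{eq:kl} it is at most $CL^3$ when $|\sqrt y-\sqrt{m\rho}|\le2L$, and by \eqref{eq:ch} this condition fails with probability at most $2e^{-L^2}$. Summing the second moments over the weak symbols of a cell amounts to integrating against $\bar\B^m_c$, so \eqref{eq:g3} applies again.

Altogether $\Var\Lambda\le CL^3\E\Lambda+1$. The claim follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:code}
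For every set $\mathcal C$ of cells, with probability at least $1-2/L$,
\[
\Phi_1\ge(1-19/L)\,I(\mathcal C)-L^6(|\mathcal C|+1).
\]
\end{lemma}
\begin{proof}
Let $G$ be a mixture of $J$ binomials with parameters $(w^0,u^0)$, and let $\delta=n^{-3}$. The points $(1-\delta)(w^0,u^0)+\delta(w,u)$ form a set of measure $\delta^{2J-1}$. On it, the integrand of $Q_c$ is at least $(1-\delta)^{2n^2}\prod_aG(Y_a)$. Hence
\begin{equation}\label{eq:red}
\textstyle Q_c\ge n^{-7J}\prod_{a\in c}G(Y_a).
\end{equation}

Next we find a mixture $G_c$ of at most $L^3$ binomials with $G_c\ge(1-n^{-3})\bar\B^k_c$ on
\[
\mathcal Y_c=\{y:|\sqrt y-\sqrt{k\rho}|\le2L\}.
\]
In a sparse cell $|\mathcal Y_c|\le CL^2$, and Carath\'eodory's theorem matches all these values exactly. In a dense cell, a weak symbol has
\[
\B^k_{\rho_a}(y)=\B^k_\rho(y)A_ae^{\eta_a(y-k\rho)},\qquad|\eta_a|\le CL/\sqrt{k\rho},
\]
for some $A_a>0$. On $\mathcal Y_c$ the exponent is at most $CL^2$ in absolute value. A Taylor polynomial of degree $J_0=O(L^2)$ therefore has relative error at most $n^{-4}$. Carath\'eodory's theorem matches the average of the vectors $(A_a\eta_a^j)_{0\le j\le J_0}$ with $J_0+2$ atoms, and this gives $G_c$.

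In a cell with $j$ strong symbols, give weight $1/K$ to the binomial of each of them. Give the remaining weight to $G_c$ if $c\in\mathcal C$, and to $\B^k_\rho$ otherwise. Apply \eqref{eq:red}, noting that $K\le n^2$ and $(1-j/K)^{K-j}\ge e^{-j}$. If $j=0$ and $c\notin\mathcal C$, use the term $1-1/n$ of $\Phi_1$ instead.

There are at most $S/L^2$ strong symbols. So, provided that $Y_a\in\mathcal Y_c$ for all weak symbols,
\[
\Phi_1\ge\Lambda-18S/L-8L^4|\mathcal C|-3,
\]
where $\Lambda$ is taken with $m_a=k$ and has mean $I(\mathcal C)$. Now use \eqref{eq:ch} and Lemma~\ref{lem:conc}.
\end{proof}

Call a cell \emph{quiet} if it has no strong symbol, $k_c\ge4L^2$ and $I_c\le4L^6$. For a quiet cell, let $\bar\rho_c$ be the average of its $\rho_a$, and let $\Delta_c(m)=D(\bar\B^m_c\|\B^m_{\bar\rho_c})$. Then
\begin{equation}\label{eq:split}
D(\bar\B^m_c\|\B^m_\rho)=mD(\bar\rho_c\|\rho)+\Delta_c(m).
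\end{equation}
Put $F=\sum_{c\text{ quiet}}K_ck_cD(\bar\rho_c\|\rho)$ and $A=\sqrt{Nb}=b/\tau$.

\begin{lemma}\label{lem:quad}
In Case II, suppose that at most $5L^3b$ cells are not quiet and that $F\ge L^{16}A/6$. Then $\Phi_2\ge7b$ with probability at least $1-2/L$.
\end{lemma}
\begin{proof}
Every cell has $Z\ge-3$. This is clear for $V<\tau$. Otherwise $VZ\ge(W-V)^2-W-V$, and
\[
(W-V)^2-W+2V=(W-V-1)^2+W-1\ge0
\]
for every integer $W\ge0$.

In a quiet cell write $\E W=V'=V+x$. By \eqref{eq:kl} and \eqref{eq:split}, $|\sqrt{V'}-\sqrt V|\le2L^3$. By \eqref{eq:ch}, with probability at least $1-1/L$ all quiet cells have $|\sqrt W-\sqrt V|\le3L^3$. They then have $Z\le CL^{12}/\tau\le\Gamma$, so none is truncated.

Let $\psi=x^2/V$ if $V\ge\tau$ and $\psi=|x|$ otherwise, and let $\Sigma$ be the sum of $\psi$ over the quiet cells. Since $(\sqrt{V'}-\sqrt V)^2\le\psi$, \eqref{eq:kl} gives $\Sigma\ge F/(CL)\ge L^{14}A$.

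If $V<\tau$, then $\E Z=x\ge\psi-2\tau$ and $\Var Z\le1+\psi$.

If $V\ge\tau$, put $e_i=\E\xi_i-\rho$, so that $V\E Z=x^2-\sum_ie_i^2$. We claim that
\[
k\sum_ie_i^2=\sum_{a\in c}(k\rho_a-k\rho)^2\le2L^2(3V+x^2).
\]
For $V\ge1$, weakness bounds the sum by $2L^2(2V+x)$, and $x\le V+x^2$. For $V<1$, the sum is at most $V'^2+V^2\le3V+2x^2$. This proves the claim. As $k\ge4L^2$, it follows that $\E Z\ge\psi/2-6L^2/k$.

Expanding in the centred marks and using $e_i^2\le V+V'$ gives
\[
V^2\Var Z\le2V'^2+8V'(x^2+V+V').
\]
Since $V'\le2V+8L^6$, this yields $\Var Z\le C(1+L^6\psi/\tau)$.

The sum of $Z$ over the quiet cells thus has mean at least $\Sigma/2-54L^3-2A$. Its variance is at most $C(N+L^6\Sigma/\tau)\le C\Sigma^2L^{-8}$, because $N\le A^2$ and $1/\tau\le A$. So it exceeds $\Sigma/4$ with probability at least $1-1/L$. On both events,
\[
\Gamma\Phi_2\ge\Sigma/4-15L^3b\ge7L^{13}A=7b\Gamma.\qedhere
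\]
\end{proof}

\section{Performance Bounds}
We now bound what a symmetric competitor can learn. Within a cell, it sees the symbols in an unknown order. The next lemma compares such a shuffled sample with an independent one. Bounds of this kind, including the quadratic behaviour, are due to Han and Niles-Weed \cite{hnw}. We give a short proof of the form that we need.

\begin{lemma}\label{lem:shuffle}
Let $P_1,\ldots,P_K$ be laws on a finite set, with average $\bar P$, and let $\chi=K^{-1}\sum_a\chi^2(P_a\|\bar P)$. Let $\sigma$ be a uniform permutation. Given $\sigma$, draw $X_i\sim P_{\sigma_i}$ independently, and let $P$ be the law of $X_1^K$. Then
\[
D(P\|\bar P^{K})\le(1+\log K)\chi.
\]
If $\Hel^2(P_a,P_{a'})\le\epsilon\le1/2$ for all $a,a'$, then also $D(P\|\bar P^K)\le8\epsilon\chi$.
\end{lemma}
\begin{proof}
Fix $j$ and $z$. Let $\zeta(a)=P_a(z)-\bar P(z)$, let $v$ be the average of $\zeta^2$, and let $f=\E[\zeta(\sigma_j)\mid X_1^{j-1}]$. By the chain rule and \eqref{eq:g1}, the divergence is at most $\sum_{j,z}\E f^2/\bar P(z)$. Also $\sum_zv/\bar P(z)=\chi$.

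Conditioning further on $\sigma_1^{j-1}$ replaces $f$ by the mean of $K-j+1$ values of $\zeta$ sampled without replacement. So $\E f^2\le v/(K-j+1)$, which gives the first bound.

For the second, let $\bar f(\sigma)=\E[f\mid\sigma]$, and let $\sigma^i$ be $\sigma$ with entries $i$ and $j$ exchanged. Since $\zeta$ sums to zero,
\begin{align*}
\E f^2&=\E[\bar f(\sigma)\zeta(\sigma_j)]\\
&=\frac1{2K}\sum_{i<j}\E\big[(\bar f(\sigma)-\bar f(\sigma^i))(\zeta(\sigma_j)-\zeta(\sigma_i))\big].
\end{align*}
Let $v_i(\sigma)$ be the variance, given $\sigma$, of $\E[f\mid\sigma,X_i]$. Conditional independence gives $\sum_iv_i(\sigma)\le\E[f^2\mid\sigma]$. Among $X_1^{j-1}$, the exchange alters only the law of $X_i$. Applying \eqref{eq:cs}, centred at the midpoint of the two means, we get
\[
(\bar f(\sigma)-\bar f(\sigma^i))^2\le4\epsilon\big(v_i(\sigma)+v_i(\sigma^i)\big).
\]
By Cauchy--Schwarz, $(\E f^2)^2\le(2K)^{-2}\cdot8\epsilon\E f^2\cdot4Kv$. Hence $\E f^2\le8\epsilon v/K$, and we sum over $j$ and $z$.
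\end{proof}

Next we show that the second term of \eqref{eq:split} decays quadratically when marks are discarded. A related asymptotic rate for Poisson thinning appears in \cite{hjk}.

\begin{lemma}\label{lem:thin}
In a quiet cell, for $0\le m\le k$,
\[
\Delta(m)\le L^7\,\frac{m(m-1)}{k^2}\,\big(\Delta(k)+n^{-2}\big).
\]
\end{lemma}
\begin{proof}
The function $\Delta$ is nondecreasing and $\Delta(1)=0$. We may therefore assume that $2\le m\le k/L^3$ and $\bar\rho>0$.

Suppose that the cell is dense. Put $\epsilon_a=(\rho_a-\bar\rho)/\sqrt{\bar\rho(1-\bar\rho)}$, and let $v$ be the average of $\epsilon_a^2$. The $\epsilon_a$ average to zero and $k\epsilon_a^2\le CL^2$. Bounding divergence by $\chi^2$ gives
\[
\Delta(m)\le K^{-2}\sum_{a,a'}(1+\epsilon_a\epsilon_{a'})^m-1\le m^2v^2 .
\]
Now consider the following function of the $k$ marks of one symbol, which depends only on their sum:
\[
f=\frac{1}{k\bar\rho(1-\bar\rho)}\sum_{i\ne j}(\xi_i-\bar\rho)(\xi_j-\bar\rho).
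\]
Its mean is 0 under $\B^k_{\bar\rho}$ and $(k-1)v$ under $\bar\B^k$. Its second moment is at most 2 under $\B^k_{\bar\rho}$, and at most $C(1+k\epsilon_a^2)^2\le CL^4$ under $\B^k_{\rho_a}$. By \eqref{eq:cs}, $k^2v^2\le CL^4\Delta(k)$, which proves the claim.

Suppose that the cell is sparse, so that $m\rho_a\le1/2$. Write $P,Q$ for $\bar\B^k,\B^k_{\bar\rho}$ and $P',Q'$ for $\bar\B^m,\B^m_{\bar\rho}$. If $y$ of the $k$ marks are ones, then $m$ random marks contain at least two ones with probability at most $(ym/k)^2$. By convexity and homogeneity of $g$,
\begin{align*}
D_2:=\sum_{z\ge2}g(P'(z),Q'(z))&\le\frac{m^2}{k^2}\sum_yy^2g(P(y),Q(y))\\
&\le\frac{m^2}{k^2}\big(CL^4\Delta(k)+n^{-2}\big).
\end{align*}
In the last step, the terms with $y>144L^2$ are bounded using \eqref{eq:ch} and $P/Q\le K^k$.

The laws $P'$ and $Q'$ have the same mean. Their differences at 0 and at 1 are therefore at most $G=\sum_{z\ge2}z|P'(z)-Q'(z)|$ in absolute value. By Cauchy--Schwarz and \eqref{eq:g1},
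\[
G^2\le4D_2\sum_zz(z-1)\big(P'(z)+Q'(z)\big)\le4m\bar\rho D_2 .
\]
Finally $Q'(0)\ge1/2$ and $Q'(1)\ge m\bar\rho/2$, so \eqref{eq:g1} gives $\Delta(m)\le13D_2$.
\end{proof}

By the \emph{shadow data} we mean the multiset of the pairs $(m_a,Y'_a)$, where $m_a$ is the shadow count and $Y_a'$ is the sum of $m_a$ marks of $a$.

\begin{lemma}\label{lem:comp}
Suppose that a test of the shadow data rejects with probability at most $2Le^{-b}$ when all $\rho_a$ are replaced by $\rho$. If it rejects with probability $\pi>3/L$ under the true $\rho_a$, then the window test rejects with probability at least $1-2/L$.
\end{lemma}
\begin{proof}
List the pairs of the strong symbols by name, and list those of the weak symbols cell by cell in random order. This list determines the shadow data. Let $\mathsf P$ be its true law and $\mathsf P_0$ its law when all $\rho_a$ equal $\rho$. Let $\mathsf Q$ be obtained from $\mathsf P$ by making all entries independent with the same marginals.

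Then $\log(\mathsf Q/\mathsf P_0)$ is the variable $\Lambda$ of Lemma~\ref{lem:conc}, taken with shadow counts and all cells. By the chain rule and exchangeability of the marks, $D(\bar\B^m_c\|\B^m_\rho)$ has nondecreasing increments in $m$. It is therefore at most $m/k$ times its value at $k$. Lemma~\ref{lem:cells}(b) now gives $\E\Lambda\le\kappa I$.

To bound $D(\mathsf P\|\mathsf Q)$, fix a cell. Let $P_u$ be the law of a pair whose marks have parameter $\sin^2u$. Let $o(z)$ be the oscillation of $\sqrt{P_u(z)}$ over the interval of weak angles, which has length at most $2L/\sqrt k$. Since $\sum_z(\partial_u\sqrt{P_u(z)})^2=\E m_a\le\kappa k$, Cauchy--Schwarz gives
\[
\textstyle\sum_zo(z)^2\le4L^2\kappa .
\]
This bounds every $\Hel^2$ between weak symbols of the cell. Moreover, the variance of $P_{\omega_a}(z)$ over these symbols is at most $2o(z)^2$ times its mean, so $\chi\le8L^2\kappa$. Lemmas~\ref{lem:shuffle} and~\ref{lem:cells}(a) yield
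\begin{equation}\label{eq:tc}
D(\mathsf P\|\mathsf Q)\le\begin{cases}24N/L^4&\text{in Case I,}\\ \kappa^2N&\text{in Case II.}\end{cases}
\end{equation}

\emph{Case I.} The positive part of $\log(\mathsf P/\mathsf Q)$ has mean at most $D(\mathsf P\|\mathsf Q)+1$ under $\mathsf P$. By Markov's inequality, \eqref{eq:tc} and Lemma~\ref{lem:conc},
\[
\log(\mathsf P/\mathsf P_0)\le\lambda:=(1+1/L)\kappa I+b/L
\]
with probability at least $1-2/L$. Hence $\pi\le2/L+2Le^{\lambda-b}$, which forces $(1+1/L)\kappa I\ge(1-2/L)b$. Here $\kappa=1-\frac12L^{-1/2}$. Lemma~\ref{lem:code}, applied to all cells, shows that with probability at least $1-2/L$,
\[
\Phi_1\ge b\big(1+\tfrac12L^{-1/2}-C/L\big)\ge b+5L .
\]

\emph{Case II.} If the bound of Lemma~\ref{lem:code} reaches $b+5L$ for some $\mathcal C$, we are done. Otherwise every $\mathcal C$ satisfies
\begin{equation}\label{eq:small}
I(\mathcal C)\le7b+2L^6(|\mathcal C|+1).
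\end{equation}
Taking all cells gives $I\le8N$. Taking none gives $S\le3L^5b$, so there are at most $3L^3b$ strong symbols. Taking the cells with $I_c>4L^6$ shows that there are at most $b$ of them. By Lemma~\ref{lem:cells}(a), at most $36L^3$ cells have $k_c<4L^2$. Thus the set $\mathcal C$ of cells that are not quiet has size at most $5L^3b$, and \eqref{eq:small} gives $I(\mathcal C)\le11L^9b$.

In the quiet cells we use \eqref{eq:split} and Lemma~\ref{lem:thin}. Since $m_a$ is binomial, $\E m_a(m_a-1)\le\kappa^2k^2$. Together with \eqref{eq:tc} and $\kappa\le3\tau L^{-17}$, this gives
\begin{align*}
D(\mathsf P\|\mathsf P_0)&=\E\Lambda+D(\mathsf P\|\mathsf Q)\\
&\le\kappa I(\mathcal C)+\kappa F+L^7\kappa^2(I+1)+\kappa^2N\\
&\le\kappa F+b/(2L).
\end{align*}
On the other hand, by data processing,
\[
D(\mathsf P\|\mathsf P_0)\ge\pi\log\frac{\pi}{2Le^{-b}}-\pi\ge b/L.
\]
Therefore $F\ge b/(2L\kappa)\ge L^{16}A/6$, and Lemma~\ref{lem:quad} applies.
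\end{proof}

We can now remove the conditioning.

\begin{theorem}\label{th:two}
Let $n=n_0+d$ and $b\ge\log n$. Let $\mu_0,\mu_1$ be any distributions on $\mathcal X$, and put $\mu=(n_0\mu_0+d\mu_1)/n$. Let $\varphi$ be a symmetric test on samples of sizes $n_0$ and $d$ that rejects with probability at most $e^{-b}$ under $(\mu,\mu)$. Then, under $(\mu_0,\mu_1)$,
\[
\PP(\Psi_{n_0,d,b}\text{ rejects})\ge\PP(\varphi\text{ rejects})-C/\log n .
\]
\end{theorem}
\begin{proof}
On the input of $\varphi$, the likelihood ratio of $(\mu_0,\mu_1)$ to $(\mu,\mu)$ is at most $(en)^{\min(n_0,d)}$. In Case I the claim is therefore trivial unless $\min(n_0,d)\ge L^2$, which we assume there. In both cases, Chebyshev's inequality shows that each of the following has probability at most $C/L$:
\begin{itemize}
\item the window test runs out of data, or \eqref{eq:tot} fails;
\item a Poisson number with mean $\beta n_0$ is below $n_0$, or one with mean $\beta d$ is below $d$.
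\end{itemize}

Define a test $\tilde\varphi$ of the shadow data as follows. Give distinct names to the pairs, form the two samples indicated by the marks, and order each at random. Apply $\varphi$ to their first $n_0$ and $d$ symbols, and accept if there are too few. By symmetry, the choice of names is irrelevant.

If the $m_a$ had law exactly $\prod_a\B^{B_a}_\theta$, these would be i.i.d.\ samples of independent Poisson sizes with means $\beta n_0$ and $\beta d$. Let $\mathcal A$ be the event that \eqref{eq:tot} holds and $\tilde\varphi$ rejects. By Lemma~\ref{lem:cells}(c), $\mathcal A$ has probability at most $2e^{-b}$ under $(\mu,\mu)$. The same lemma bounds the total variation error by $n^{-2}$. So under $(\mu_0,\mu_1)$,
\[
\PP(\mathcal A)\ge\PP(\varphi\text{ rejects})-C/L.
\]

Since $n_0\mu_0+d\mu_1=n\mu$, the law of $\mathcal G$ is the same under both pairs. By Markov's inequality, outside a set of $\mathcal G$ of probability at most $C/L$, both \eqref{eq:tot} and the level condition of Lemma~\ref{lem:comp} hold for $\tilde\varphi$. For such $\mathcal G$, the conditional rejection probability of the window test is at least that of $\tilde\varphi$ minus $3/L$. Averaging over $\mathcal G$ completes the proof.
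\end{proof}

This brings us to the main result. Recall that $\PP_0$ describes a change immediately after training.

\begin{theorem}\label{th:main}
Let $n=n_0+d\le\sqrt\gamma$, and let $R=R(n,\log(\gamma/n))$ be given by \eqref{eq:R}. Suppose that Test 3 has $n_1\ge Rn_0$ training symbols. Then for all $\mu_0,\mu_1$, all $T\in\mathcal S_\gamma(n_0)$ and all $\nu\ge0$,
\begin{equation}\label{eq:main}
\PP_\nu\big(M(\gamma)\le\nu+Rd\big)\ge\PP_0(T\le d)-\frac{C}{\log n}.
\end{equation}
If the right side is at least $1-\eta^2$ with $0<\eta<1$, then outside a set of training sequences of probability at most $\eta$, Lorden's conditional delay satisfies
\[
\sup_\nu\operatorname*{ess\,sup}_{y_1^\nu}\E_\nu\big[(M(\gamma)-\nu)^+\mid x_1^{n_1},y_1^\nu\big]\le\frac{Rd}{1-\eta}.
\]
\end{theorem}
\begin{proof}
Put $b=\log(\gamma/n)\ge\log n$. By \eqref{eq:fa}, the symmetric test that rejects on $\{T\le d\}$ has level at most $d/\gamma\le e^{-b}$ for every source. At time $\nu+\lfloor Rd\rfloor$, Test 3 applies $\Psi_{n_0,d,b}$ to training symbols and post-change symbols only. Theorem~\ref{th:two} gives \eqref{eq:main}.

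By Markov's inequality, this window test rejects with conditional probability at least $1-\eta$ given the training, except on a set of probability at most $\eta$. Given the training, successive disjoint post-change windows are independent trials that do not depend on $y_1^\nu$. This gives the second claim.
\end{proof}

\begin{corollary}\label{cor:cube}
There is a function $\varepsilon_\gamma=O((\log\log\gamma)^{-1/2})$ such that the following holds for large $\gamma$. If
\[
n_0+d\le\frac{(\log\gamma)^3}{(\log\log\gamma)^{31}}\quad\text{and}\quad n_1\ge(1+\varepsilon_\gamma)n_0,
\]
then for all $\mathcal X,\mu_0,\mu_1,\nu$ and all $T\in\mathcal S_\gamma(n_0)$,
\[
\PP_\nu\big(M(\gamma)\le\nu+(1+\varepsilon_\gamma)d\big)\ge\PP_0(T\le d)-\varepsilon_\gamma .
\]
\end{corollary}
\begin{proof}
If $n\le\log\gamma$, comparison with the source $(\mu_0+\mu_1)/2$ gives $\PP_0(T\le d)\le2^nn/\gamma\le\varepsilon_\gamma$. Otherwise $\log\log\gamma\le L\le3\log\log\gamma$ and $N\le\frac12\log\gamma\le b$. Theorem~\ref{th:main} then applies in Case I.
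\end{proof}

We next show that neither the cube nor the exponent $1/6$ can be improved. With enough training, distinct probabilities serve as names for about $n_0^{1/3}$ symbols. The construction is in the spirit of the lower bound of \cite{ach12} and uses the perturbations of \cite{pan}.

\begin{theorem}\label{th:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for large $\gamma$. Let $(\log\gamma)^3\le n_0\le\sqrt\gamma/2$, $|\mathcal X|\ge n_0^{1/3}$ and $d=\lceil512\log\gamma\rceil$. Let $M$ be any stopping time satisfying \eqref{eq:fa}, symmetric or not, with any training length. Then there are $\mu_0,\mu_1$ and $T\in\mathcal S_\gamma(n_0)$ with
\begin{gather*}
\PP_\nu(T\le\nu+d)\ge1-\eta\quad\text{for all }\nu,\\
\PP_0\Big(M\le c_\eta\frac{n_0^{1/6}}{\sqrt{\log\gamma}}\,d\Big)\le\gamma^{-1/8}.
\end{gather*}
\end{theorem}
\begin{proof}
Let $n'=\lfloor n_0/2\rfloor$, and let $K$ be the largest even integer with $256K^3\le\eta n'$. On $\{1,\ldots,K\}$ let $\mu_0(a)$ be proportional to $K+a$. These probabilities lie in $[1/(2K),2/K]$ and are at least $1/(2K^2)$ apart.

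For $\sigma\in\{\pm1\}^{K/2}$, form $\mu^\sigma$ by adding $\sigma_i/(2K)$ to $\mu_0(2i-1)$ and subtracting it from $\mu_0(2i)$. The set $E_\sigma$ of increased symbols gains probability $1/4$.

Define $T_\sigma$ as follows. Assign to each symbol the index $a$ for which $n'\mu_0(a)$ is nearest to its count in $x_1^{n'}$. Let $\hat E$ consist of the symbols assigned to $E_\sigma$. Stop when the frequency of $\hat E$ among the last $d$ monitored symbols exceeds its frequency in $x_{n'+1}^{n'+d}$ by at least $1/16$.

This rule is symmetric. Under any source, Hoeffding's inequality bounds its false alarm probability at each time by $e^{-d/512}\le1/\gamma$. Hence $T_\sigma\in\mathcal S_\gamma(n_0)$.

By Chebyshev's inequality, each of the $K$ symbols is wrongly assigned with probability at most $32K^3/n'\le\eta/8$. So with probability at least $1-\eta/2$, at most $K/4$ are wrong, and then $\mu^\sigma(\hat E)-\mu_0(\hat E)\ge1/8$. A second use of Hoeffding's inequality gives the first claim for $\mu_1=\mu^\sigma$, whatever $\sigma$ is.

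For two sign vectors we have
\[
\sum_a\frac{\mu^\sigma(a)\mu^{\sigma'}(a)}{\mu_0(a)}=1+\sum_i\sigma_i\sigma_i'w_i,\qquad 0\le w_i\le1/K.
\]
Average the likelihood ratio of $t$ post-change symbols over a uniform $\sigma$. Its second moment under $\PP_\infty$ is at most $\prod_i\cosh(tw_i)\le e^{t^2/(4K)}$. Take $t=\lfloor\sqrt{K\log\gamma}\rfloor\le\sqrt\gamma$. By Cauchy--Schwarz, the average of $\PP_0(M\le t)$ over $\sigma$ is at most $(\gamma^{1/4}t/\gamma)^{1/2}\le\gamma^{-1/8}$. Choose a $\sigma$ that meets this bound. Since $K$ is of order $(\eta n_0)^{1/3}$, the second claim follows.
\end{proof}

Finally, Theorem~\ref{th:two} matches the $\tilde\Omega(m^{7/6})$ lower bound of \cite{ach12} for competitive closeness testing.

\begin{corollary}\label{cor:close}
For each $m\ge2$ there is a test using $O(m^{7/6}\log^{25}m)$ samples from each of two distributions with the following property. Its error probability is $O(1/\log m)$ on every identical pair. The same holds on every pair $(\mu_0,\mu_1)$ that some symmetric test with $m$ samples from each distinguishes from $(\mu,\mu)$, where $\mu=(\mu_0+\mu_1)/2$, with both errors at most $1/3$.
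\end{corollary}
\begin{proof}
Take the majority of $J=\lceil40\log m\rceil$ independent runs of the competing test, and put $n_0=d=Jm$. This test is symmetric, and for large $m$ both its errors are at most $e^{-J/18}\le1/n$. Apply Lemma~\ref{lem:fa} and Theorem~\ref{th:two} with $b=\log n$. The window test uses at most $RJm=O(m^{7/6}\log^{25}m)$ samples from each distribution.
\end{proof}

\section{Conclusion and Future Work}
For memoryless sources, universal change detection needs no assumption on the size of the alphabet or on its smallest probability. One test matches every symmetric test with the same false alarm guarantee, to first order in training and delay, until the competitor uses about $(\log\gamma)^3$ symbols. From there up to $n=\sqrt\gamma$, the worst-case delay factor on large alphabets is $n^{1/6}/\sqrt{\log\gamma}$ up to powers of $\log n$.

Our constants and powers of $\log n$ are large, and we make no claim about running time, whereas the test of \cite{ach12} runs in linear time. Test 3 also enlarges the training by the same factor as the delay, while Theorem~\ref{th:lower} forces this factor only on the delay. It remains open whether the extra training can be avoided when $d$ is much smaller than $n_0$, and what replaces the cube law for Markov sources on large alphabets.

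\end{document}
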